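\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\APD}{\mathrm{APD}}

\title{A Non-Adaptive Method Nearly Attains the Optimal Smooth\\ Non-Convex Rate under Heavy-Tailed Noise\\ ($p\ge 4/3$, Fixed Confidence)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual averaging and SGD with momentum are non-adaptive: they combine past stochastic gradients linearly, with scalar weights chosen before training. One explanation of why such methods often trail Adam on language tasks is heavy-tailed gradient noise, for which the known optimal non-convex methods rely on clipping or normalization. We show that these nonlinear operations can largely be dispensed with. Consider a smooth objective that is bounded below, and unbiased gradient noise with a bounded $p$-th moment, $1<p\le2$. Given the problem constants and any fixed $\nu>0$, our randomized non-adaptive method finds an $\varepsilon$-stationary point, at any fixed confidence level, with
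\[
O\big(\varepsilon^{-\max\{3p-2,\;3p/2\}/(p-1)-\nu}\big)
\]
stochastic gradients. For $p\ge4/3$ the exponent is optimal up to $\nu$. For every $p<2$ and small $\nu$, it improves on $2p/(p-1)$, the best exponent previously known for a non-adaptive method. The method applies an anchored, decaying quadratic regularization to the whole optimization path. This undoes the damage caused by outliers without detecting them.
\end{abstract}

\section{Introduction}

Transformers are usually trained with Adam \citep{kingma}, because SGD with momentum (SGD+M) often does much worse. \citet{jelassi} challenged the view that this gap calls for adaptivity. Their Modernized Dual Averaging (MDA), a variant of the method of \citet{nesterov}, weights the gradients according to a schedule fixed in advance, yet it was competitive with Adam on several language tasks. They observed that MDA contains a decaying $L_2$-regularization anchored at the initial point, and suggested it as the cause. Their work leaves open how much a non-adaptive method can achieve.

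Heavy-tailed noise is a natural test case. \citet{zhang} measured such noise in attention models and proposed it as the reason for the advantage of Adam. When the noise has only a $p$-th moment, clipping finds an $\varepsilon$-stationary point of a smooth function with $O(\varepsilon^{-(3p-2)/(p-1)})$ gradients, which is optimal. The best known bound for SGD is $O(\varepsilon^{-2p/(p-1)})$. The obstruction appears to concern every non-adaptive method. A single outlier can throw the iterate over a barrier into a region of high loss. A method that never computes a norm, a sign or a loss value seems to have no way of taking that step back.

We show that there is a way. Our method, \textit{Anchored Path Descent} (APD), periodically treats its recent trajectory as an elastic string tied to the point where it began, and runs a momentum method on the string. A string that lies below the level of its anchor stays below it. A string that lies above is pulled back down, whatever barriers are in between. The same linear update produces both outcomes.

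\subsection*{Contributions}
All results concern smooth objectives that are bounded below, with known problem constants.
\begin{itemize}
\item[--] \textit{A linear substitute for an acceptance test}: We give a non-adaptive procedure that takes a path and, in expectation and up to error terms, keeps a constant fraction of its progress while removing all but an exponentially small fraction of any increase in loss (Lemma~\ref{lem:relax}).
\item[--] \textit{A nearly optimal rate without adaptivity}: For $4/3\le p\le2$ and any fixed confidence level, APD comes arbitrarily close to the optimal exponent $(3p-2)/(p-1)$ (Theorem~\ref{thm:main}).
\item[--] \textit{An improvement for every $p<2$}: For $p<4/3$, APD comes arbitrarily close to the exponent $3p/(2(p-1))$, which is three quarters of that of SGD. We do not know whether this is the best possible for non-adaptive methods.
\end{itemize}

\subsection*{Related Work}

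\paragraph{Heavy-tailed noise.} The optimal exponent was identified by \citet{zhang}. It is attained with clipping \citep{zhang,cutkoskymehta} and with normalization \citep{liuzhou,hubler}. \citet{fatkhullin} obtained the exponent $2p/(p-1)$ for mini-batch SGD on smooth functions. They also proved a matching lower bound, under H\"older smoothness, for SGD with polynomial schedules. See \citet{liu2026} and \citet{yamada} for recent analyses without clipping or normalization. We know of no earlier non-adaptive method with a smaller exponent on our problem class. Whether noise is the main cause of the empirical gap is disputed \citep{kunstner}.

\paragraph{Dual averaging.} The regularization viewpoint of \citet{jelassi} was used by \citet{liu2025} to prove non-convex rates for dual averaging under finite variance. We take from MDA the combination of an anchored quadratic penalty, momentum and increasing gradient weights, and apply it to paths.

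\paragraph{Strings and fronts.} Several of our tools come from other fields. Exponentially weighted energies were used by \citet{fife} to study how one stable state invades another. They were developed for gradient systems by \citet{risler} and for damped wave equations by \citet{gallay}. The same invasion mechanism underlies spatially coupled codes \citep{kudekar}, and relaxing a path in a potential is the idea of the string method \citep{eren}. \citet{cutkosky} use line integrals of stochastic gradients in place of differences of function values. Correcting rarer faults at larger scales is familiar from \citet{gacs}.

\section{Regularizing the path}\label{sec:method}

We seek a point $x\in\R^d$ with $|\nabla f(x)|\le\varepsilon$, where $|\cdot|$ is the Euclidean norm, using an oracle that returns noisy gradients.

\paragraph{Non-adaptive methods.} We call a method with $T$ oracle calls \textit{non-adaptive} if
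\begin{equation}\label{eq:linear}
x_k=x_0-\sum_{j<k}H_{kj}\,g_j,\qquad k=1,\dots,T,
\end{equation}
where $g_j$ is the answer of the oracle at $x_j$ and $x_T$ is the output. The real numbers $H_{kj}$ may be random, but they are drawn before the first call and independently of the oracle. Their law may depend on the problem constants and on the target accuracy and confidence, but not otherwise on $f$, and not on $d$. SGD, SGD+M, dual averaging and MDA have this form for any prescribed schedule. Clipping, normalization, projection and Adam do not.

\paragraph{Normalization of the problem.} Suppose that $\nabla f$ is $L$-Lipschitz and that $f(x_0)-\inf f\le\Delta$. Put $N=L\Delta/\varepsilon^2$. Replacing $f$ by $u\mapsto L\varepsilon^{-2}(f(x_0+\varepsilon u/L)-\inf f)$ preserves the form \eqref{eq:linear} and divides all gradients by $\varepsilon$. We describe the algorithm in these units, so that
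\begin{equation}\label{eq:norm}
L=\varepsilon=1,\qquad f\ge0,\qquad f(x_0)\le N.
\end{equation}

\paragraph{Anchored strings.} Let $\cH$ be the space of functions $z\colon[0,\infty)\to\R^d$ that are square-integrable for the inner product
\[
\langle z,\tilde z\rangle=\int_0^\infty e^{-s}\,z(s)\cdot\tilde z(s)\,ds,
\]
and let $\|\cdot\|$ be its norm. Let $\cV=\{z\in\cH: z'\in\cH,\ z(0)=0\}$. Functions in $\cH$ are extended by zero to $s<0$. For a width $w\in(0,1]$, the moving average and its adjoint in $\cH$ are
\[
\Phi z(s)=\frac1w\int_0^w z(s-u)\,du,\qquad \Phi^*z(s)=\frac1w\int_0^w e^{-u}z(s+u)\,du .
\]
Both are contractions, and $(\Phi z)'=\Phi z'$ for $z\in\cV$. Given an anchor $a\in\R^d$, the \textit{string} associated with $z\in\cV$ is $y=a+\Phi z$, so $y(0)=a$. Fix an integer $S\ge1$, put $\zeta=e^{-S}$, and define the excess loss of the string by
\[
P(z)=\int_0^Se^{-s}f(y(s))\,ds-f(a).
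\]

\begin{proposition}\label{prop:euler}
Let $f\ge0$ have a Lipschitz gradient, let $z\in\cV$, and put $g=\one_{[0,S)}\nabla f(y)$. Then $\nabla P(z)=\Phi^*g$ and
\begin{equation}\label{eq:euler}
P(z)\le\langle g,y'\rangle=\langle\nabla P(z),z'\rangle .
\end{equation}
\end{proposition}
\begin{proof}
The formula for $\nabla P$ is the chain rule. Since $y(0)=a$, integration by parts gives
\[
\langle g,y'\rangle=\int_0^Se^{-s}(f\circ y)'\,ds=P(z)+\zeta f(y(S))\ge P(z).\qedhere
\]
\end{proof}

Thus $P$ has no stationary point with positive excess loss, whatever the landscape of $f$. Sliding the points of the string along it, toward the anchor, is then a descent direction.

\paragraph{Relaxing a path.} A \textit{path} is an absolutely continuous map $\gamma\colon[0,1]\to\R^d$ with $D(\gamma):=\int_0^1|\gamma'|^2<\infty$. Algorithm~\ref{alg:relax} turns a path into a string and runs a continuous-time momentum method on
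\[
P(z)+\frac{1}{2\lambda(t)}\|z'\|^2 .
\]
As in MDA, the gradient weight $\lambda(t)$ increases, so the anchored regularization decays. Dots denote derivatives in $t$ and primes denote derivatives in $s$.

To read a path off the final string we use two independent random variables. The first, $V$, is uniform on $[0,1]$. Let $\phi_V\colon[0,1]\to[0,1]$ rise from $0$ to $V$ with slope $1$, continue to $1$ with slope $2$, and return to $V$ with slope $-2$. This map preserves Lebesgue measure. The second, $R$, has density $se^{-s}/(1-\zeta)$ on $(0,S)$ and an atom of mass $S\zeta/(1-\zeta)$ at $S$. The product $RV$ then has density $e^{-s}/(1-\zeta)$ on $[0,S]$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Input}: a path $\Gamma$, positive integers $\lambda$ and $b$.
\STATE Set $a=\Gamma(0)$, $w=\lambda^{-1/2}$, $h=1/(132S\lambda)$ and $\lambda(t)=\lambda e^{t/(2S)}$.
\STATE Initialize $z(0,s)=\Gamma(1-e^{-s})-a$ and $\dot z(0,s)=0$. Write $y=a+\Phi z$.
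\FOR{$j=0,\dots,2S/h-1$}
\STATE For each $i=0,\dots,S/h-1$, call the oracle $b$ times at $y(jh,ih)$.
\STATE Let $G$ be the mean of these $b$ answers on $[jh,jh+h)\times[ih,ih+h)$, and $G=0$ for $s\ge S$.
\STATE For $jh\le t\le jh+h$, solve the linear equation
\begin{equation}\label{eq:wave}
\ddot z+\tfrac12\dot z=z''-z'-\lambda(t)\,\Phi^*G,\qquad z(t,0)=0 .
\end{equation}
\ENDFOR
\STATE Draw $R$ and $V$.
\RETURN the path $\gamma(u)=y(2S,R\phi_V(u))$.
\end{algorithmic}
\caption{\label{alg:relax}Relaxation of a path}
\end{algorithm}

\paragraph{Anchored path descent.} Algorithm~\ref{alg:apd} applies the relaxation at several scales. Level $0$ is one step of mini-batch SGD. Level $i$ chains $r$ runs of level $i-1$ and relaxes the resulting path. We set
\begin{equation}\label{eq:params}
\Lambda_0=16,\qquad\lambda_i=2r\Lambda_{i-1},\qquad\Lambda_i=44S^2\lambda_i,\qquad n_i=n_0r^i,\qquad\omega_j=\frac{r-j+1}{r}.
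\end{equation}
The method runs $\APD_K(x_0)$ and outputs the candidate. The integers $K,r,S,n_0$ are specified in Appendix~\ref{app:apd}.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE \textbf{Input}: a level $i\ge0$ and a starting point $a$.
\IF{$i=0$}
\STATE Let $\bar g$ be the mean of $n_0$ oracle calls at $a$, and draw $V$.
\RETURN the path $\gamma(u)=a-\phi_V(u)\bar g/2$ and the candidate $\hat x=a$.
\ENDIF
\STATE Set $a_0=a$.
\FOR{$j=1,\dots,r$}
\STATE Compute $(\gamma_j,\hat x_j)=\APD_{i-1}(a_{j-1})$ and set $a_j=\gamma_j(1)$.
\ENDFOR
\STATE Let $\Gamma$ traverse $\gamma_1,\dots,\gamma_r$ in order, each in time $1/r$.
\STATE Relax $\Gamma$ into $\gamma$, with $\lambda=\lambda_i$ and the smallest $b$ that makes at least $n_i$ calls.
\RETURN $\gamma$ and $\hat x=\hat x_j$, where $j$ is drawn with probability proportional to $\omega_j$.
\end{algorithmic}
\caption{\label{alg:apd}Anchored path descent, $\APD_i(a)$}
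\end{algorithm}

APD is non-adaptive. Equation \eqref{eq:wave} is linear in the initial path and the oracle answers, and its coefficients are scalars. By induction, every path and string has the form $x_0-\sum_jH_j(\cdot)g_j$. The scalar functions $H_j$ depend only on the parameters and on the internal random draws, all of which can be made in advance. Hence the queries and the output satisfy \eqref{eq:linear}. The number of calls is deterministic.

\section{Convergence analysis}\label{sec:conv}

We work under the standard assumptions for heavy-tailed non-convex optimization. Neither the domain nor the gradient is assumed to be bounded.

\begin{assumption}[Objective]\label{ass:f}
The gradient of $f\colon\R^d\to\R$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:noise}
A call at $x$ returns $g(x,\xi)$ for a fresh independent sample $\xi$. For some $p\in(1,2]$ and all $x$, we have $\E\,g(x,\xi)=\nabla f(x)$ and $\E|g(x,\xi)-\nabla f(x)|^p\le\sigma^p$.
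\end{assumption}

\begin{theorem}\label{thm:main}
For all $p\in(1,2]$, $\nu>0$ and $\delta\in(0,1)$ there is a constant $C=C(p,\nu,\delta)$ with the following property. Let Assumptions~\ref{ass:f} and~\ref{ass:noise} hold, and let $N=L\Delta/\varepsilon^2\ge1$. With parameters that depend only on $(L,\Delta,\sigma,p,\varepsilon,\nu,\delta)$, the non-adaptive method APD makes
\begin{equation}\label{eq:rate}
T\le CN^{\nu}\left[\Big(\frac{\sigma}{\varepsilon}\Big)^{\frac{p}{p-1}}N^{\max\left\{1,\frac{p}{4(p-1)}\right\}}+N^2\right]
\end{equation}
oracle calls and returns a point $\hat x$ with $\Prob(|\nabla f(\hat x)|\le\varepsilon)\ge1-\delta$.
\end{theorem}

For $p\ge4/3$, the first term in brackets is $N(\sigma/\varepsilon)^{p/(p-1)}$, which is the lower bound of \citet{zhang} and \citet{liuzhou}. That lower bound uses the probabilistic chain of \citet[Lemmas~1--3]{arjevani}. It applies to every method that stays in the span of its gradients, adaptive or not, and already at any confidence above $1/2$. The term $N^2$ is at most the first term once $(\sigma/\varepsilon)^{p/(p-1)}\ge N$. This holds for all small $\varepsilon$ when $p<2$ and $\sigma>0$, and at $p=2$ both terms are of order $\varepsilon^{-4}$. For example, at $p=3/2$ the exponent of $1/\varepsilon$ falls from $6$ for SGD to any number above the optimal value $5$.

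The main step of the proof is the following lemma. We say that an oracle is a \textit{$(\beta,v)$-oracle} if its errors are bounded by some constant and, conditionally on the past, each error has a mean of norm at most $\beta$ and a second moment at most $v$. Such an oracle may depend on the past, but not on future internal draws of the algorithm.

\begin{lemma}\label{lem:relax}
Let $f\ge0$ have a $1$-Lipschitz gradient. Run Algorithm~\ref{alg:relax} on a fixed path $\Gamma$ with a $(\beta,v)$-oracle, and let $n=2S^2b/h^2$ be the number of calls. Put $\kappa=(1-e^{-w})/w\in[1/2,1]$ and
\[
J(\Gamma)=\int_0^1f(\Gamma(u))\,du-f(a)+\frac2\lambda\int_0^1(1-u)|\Gamma'(u)|^2\,du .
\]
Then $\gamma(0)=a$, $\E\int_0^1f(\gamma)=\E f(\gamma(1))$, and for both $\theta=1$ and $\theta=\zeta$,
\begin{equation}\label{eq:relax}
(1-\zeta)\,\E\left[f(\gamma(1))+\frac{D(\gamma)}{44S^2\lambda}\right]\le f(a)+\theta\kappa J(\Gamma)+45S^4\left(\frac{\lambda^{3/2}v}{n}+\lambda\beta^2\right).
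\end{equation}
\end{lemma}

The same run satisfies both inequalities. If the input path made progress, so that $J(\Gamma)<0$, the choice $\theta=1$ shows that this progress is kept. If an outlier made $J(\Gamma)$ large, the choice $\theta=e^{-S}$ shows that the damage is erased. Only the analysis has to know which case occurred.

The following rough count explains the threshold $4/3$. Among $n$ samples, the noise typically behaves as if its variance were $v=\sigma^2n^{2/p-1}$. Suppose that the samples are spread over $m$ steps of SGD. These steps lower the loss by about $m$, while the noise can raise it by $m^2v/n$. Relaxation with $\lambda\approx m$ replaces this increase by $m^{3/2}v/n$. At a fixed batch size $n/m$, the latter grows like $m^{2/p-1/2}$, which is at most linear in $m$ exactly when $p\ge4/3$. Lemma~\ref{lem:relax} is proved in Appendix~\ref{app:relax} and Theorem~\ref{thm:main} in Appendix~\ref{app:apd}.

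\section{Conclusion}

For smooth non-convex problems with $p\ge4/3$ and a fixed confidence level, heavy-tailed noise creates no gap between the best exponents of adaptive and non-adaptive methods. An anchored regularization of the path can replace clipping. This is a statement about oracle complexity: APD stores whole paths, its constants are large and grow polynomially in $1/\delta$, and we make no claim that MDA itself achieves \eqref{eq:rate}. It remains open whether a gap exists for $p<4/3$, and whether the noise-free term $N^2$ can be reduced to $N$.

\appendix

\paragraph{Notation.} We use the units \eqref{eq:norm} throughout, so $\sigma$ stands for $\sigma/\varepsilon$. The \textit{error} of a call is its answer minus the true gradient. When the errors are bounded, all points, loss values and energies in a run are bounded by deterministic constants. This follows by induction from the Lipschitz continuity of $\nabla f$ and the energy estimate \eqref{eq:Q} below. In particular, all the expectations that we take are finite.

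\section{Analysis of the relaxation}\label{app:relax}

This section proves Lemma~\ref{lem:relax}.

\subsection{Two Lyapunov functions}

The operator $z\mapsto z'-z''$ with $z(0)=0$ is the self-adjoint operator on $\cH$ associated with the form $\|z'\|^2$ on $\cV$. Hence \eqref{eq:wave} has a unique solution with $z$ continuous in $\cV$ and $\dot z$ continuous in $\cH$ \citep[Chapter~3]{lions}. The computations below are classical on each time step when the data satisfy $z''\in\cH$ and $\dot z\in\cV$. Such data are dense, so the resulting inequalities hold in general, in the sense of distributions in $t$.

For $\alpha\in\{0,1/2\}$, define
\[
Q_\alpha=\tfrac12\|\dot z\|^2+\tfrac12\|z'\|^2+\alpha\langle\dot z,z'\rangle,\qquad\cE_\alpha=P(z)+\frac{Q_\alpha}{\lambda(t)} .
\]
We will use the elementary bounds
\begin{equation}\label{eq:elem}
Q_\alpha\ge Q_0/2,\qquad\|\dot y+\alpha y'\|\le\|\dot z+\alpha z'\|\le2\sqrt{Q_0},\qquad\lambda\le\lambda(t)\le e\lambda .
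\end{equation}

Pairing \eqref{eq:wave} with $\dot z$ gives
\[
\dot Q_0=-\tfrac12\|\dot z\|^2-\lambda(t)\langle G,\dot y\rangle .
\]
Integration by parts gives $\langle u,u'\rangle=\frac12\|u\|^2-\frac12|u(0)|^2$ whenever $u,u'\in\cH$. We apply this to $u=\dot z$ and to $u=z'$, and pair \eqref{eq:wave} with $z'$:
\[
\frac{d}{dt}\langle\dot z,z'\rangle\le\tfrac12\|\dot z\|^2-\tfrac12\|z'\|^2-\tfrac12\langle\dot z,z'\rangle-\lambda(t)\langle G,y'\rangle .
\]
Therefore, for both values of $\alpha$,
\begin{equation}\label{eq:Q}
\dot Q_\alpha\le-\alpha Q_\alpha-\lambda(t)\langle G,\dot y+\alpha y'\rangle .
\end{equation}

Let $g=\one_{[0,S)}\nabla f(y)$. By Proposition~\ref{prop:euler}, $\frac{d}{dt}P=\langle g,\dot y\rangle\le\langle g,\dot y+\alpha y'\rangle-\alpha P$. Combining this with \eqref{eq:Q} and $\dot\lambda(t)=\lambda(t)/(2S)$, we get
\[
\dot\cE_\alpha\le-\alpha\cE_\alpha-\frac{Q_\alpha}{2S\lambda(t)}-\langle G-g,\dot y+\alpha y'\rangle .
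\]
Put $W(t)=e^{\alpha(t-2S)}\le1$ and $\theta=W(0)$. Thus $\theta=1$ for $\alpha=0$, and $\theta=\zeta$ for $\alpha=1/2$. Integrating, and using \eqref{eq:elem} and $4e\le11$, we obtain
\begin{equation}\label{eq:master}
\cE_\alpha(2S)\le\theta\,\cE_\alpha(0)-\int_0^{2S}W\left[\frac{Q_0}{11S\lambda}+\langle G-g,\dot y+\alpha y'\rangle\right]dt .
\end{equation}
The term in $Q_0$ comes from the decay of the regularization. It will absorb the discretization error and part of the bias.

\subsection{Proof of Lemma~\ref{lem:relax}}

Fix a time step $I=[jh,jh+h)$ and write $s_i=ih$. On $I$ we decompose $G-g=U+B+M$. For $s\in[s_i,s_i+h)\subset[0,S)$, the first term is
\[
U(t,s)=\nabla f(y(jh,s_i))-\nabla f(y(t,s)).
\]
The term $B(s)$ is the average of the conditional means of the $b$ errors at $s_i$, and $M(s)$ is the average of their centered parts. All three terms vanish for $s\ge S$.

\paragraph{Bound on the discretization term.} By smoothness and Cauchy--Schwarz,
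\[
|U(t,s)|^2\le2h\int_I|\dot y(\tau,s_i)|^2\,d\tau+2h\int_{s_i}^s|y'(t,u)|^2\,du .
\]
We have $|\dot y(\tau,s_i)|^2\le w^{-1}\int_{s_i-w}^{s_i}|\dot z(\tau,u)|^2du$. Since $h\le w$, each $u$ lies in at most $2w/h$ of these windows. Hence $\sum_ihe^{-s_i}|\dot y(\tau,s_i)|^2\le2\|\dot z(\tau)\|^2$, and
\[
\int_I\|U\|^2\le h^2\int_I\big(4\|\dot z\|^2+2\|z'\|^2\big)\le8h^2\int_IQ_0 .
\]
The weight $W$ varies by a factor of at most $e^{h/2}$ on $I$. So \eqref{eq:elem} and Cauchy--Schwarz give
\begin{equation}\label{eq:U}
\int_IW\,|\langle U,\dot y+\alpha y'\rangle|\le6h\int_IWQ_0=\int_I\frac{WQ_0}{22S\lambda}.
\end{equation}

\paragraph{Bound on the bias term.} Since $\|B\|\le\beta$,
\begin{equation}\label{eq:B}
|\langle B,\dot y+\alpha y'\rangle|\le2\beta\sqrt{Q_0}\le\frac{Q_0}{22S\lambda}+22S\lambda\beta^2 .
\end{equation}

\paragraph{Bound on the martingale term.} The scalar function $\Phi^*\one_{[s_i,s_i+h)}$ takes values in $[0,h/w]$ and has integral at most $h$. Its squared norm is therefore at most $h^2/w$. The $bS/h$ centered errors of the time step are martingale differences, so
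\[
\E\|\Phi^*M\|^2\le\frac{bS}{h}\cdot\frac{v}{b^2}\cdot\frac{h^2}{w}=\frac{Shv\sqrt\lambda}{b}.
\]

On $I$, write $z=\bar z+\tilde z$, where $\tilde z$ solves \eqref{eq:wave} with $B+M$ in place of $G$ and with zero data at time $jh$. All query points of the step are determined at time $jh$, and hence so is $\bar z$. Its contribution to $\langle\Phi^*M,\dot z+\alpha z'\rangle$ thus has mean zero.

For $\tilde z$, inequality \eqref{eq:Q} with $\alpha=0$ gives $\sqrt{2Q_0(\tilde z)}\le e\lambda h\|\Phi^*(B+M)\|$ on $I$. Using \eqref{eq:elem} and $\sqrt2\,e\le4$, we conclude that for $t\in I$,
\begin{equation}\label{eq:M}
\big|\E\langle M,\dot y+\alpha y'\rangle\big|\le4\lambda h\,\E\big[\|\Phi^*M\|(\|\Phi^*M\|+\beta)\big]\le\frac{6S\lambda^{3/2}h^2v}{b}+2\lambda h\beta^2 .
\end{equation}

We now insert \eqref{eq:U}, \eqref{eq:B} and \eqref{eq:M} into \eqref{eq:master}. The terms in $Q_0$ cancel. Since $h^2/b=2S^2/n$ and $4S\lambda h\le1$, this yields
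\begin{equation}\label{eq:energy}
\E\,\cE_\alpha(2S)\le\theta\,\cE_\alpha(0)+\frac{24S^4\lambda^{3/2}v}{n}+45S^2\lambda\beta^2 .
\end{equation}

\paragraph{Bound on the initial energy.} Let $x(s)=\Gamma(1-e^{-s})$ for $s\ge0$, and $x(s)=a$ for $s<0$. At time $0$, the point $y(s)$ is the mean of $x$ over $[s-w,s]$. We average the inequality
\[
f(x)\ge f(y)+\nabla f(y)\cdot(x-y)-\tfrac12|x-y|^2
\]
over this window, on which $|x-y(s)|^2\le w\int_{s-w}^s|x'|^2$. This gives
\[
f(y)-f(a)\le\Phi\big(f(x)-f(a)\big)+\frac{w^2}{2}\,\Phi\big(|x'|^2\big).
\]

For a scalar function $\psi$ that vanishes on $s<0$, we have $\int_0^\infty e^{-s}\Phi\psi=\kappa\int_0^\infty e^{-s}\psi$. Since $f\ge0$, extending the integral in $P$ to $[0,\infty)$ can only increase it. Using also $w^2=1/\lambda$ and $Q_\alpha(0)=\|x'\|^2/2$, we find
\begin{equation}\label{eq:init}
\cE_\alpha(0)\le\kappa\left(\int_0^1f(\Gamma)-f(a)\right)+\frac{\|x'\|^2}{\lambda}\le\kappa J(\Gamma).
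\end{equation}
The last step uses $\|x'\|^2=\int_0^1(1-u)^2|\Gamma'(u)|^2du$ and $\kappa\ge1/2$.

\paragraph{The output path.} Condition on the final string $y=y(2S,\cdot)$. Since $\phi_V$ preserves Lebesgue measure and $\phi_V(1)=V$,
\[
\E\int_0^1f(\gamma)=\E f(\gamma(1))=\frac{1}{1-\zeta}\int_0^Se^{-s}f(y(s))\,ds=\frac{f(a)+P(z)}{1-\zeta}.
\]
In the same way, $|R\phi_V'|\le2S$ gives $(1-\zeta)\E D(\gamma)\le4S^2\|y'\|^2\le8S^2Q_0$. By \eqref{eq:elem} and $16e\le44$,
\[
(1-\zeta)\,\E\left[f(\gamma(1))+\frac{D(\gamma)}{44S^2\lambda}\right]\le f(a)+P(z)+\frac{Q_0}{2e\lambda}\le f(a)+\cE_\alpha(2S).
\]
Taking the full expectation and applying \eqref{eq:energy} and \eqref{eq:init} proves \eqref{eq:relax}. \qed

\section{Convergence analysis of APD}\label{app:apd}

This section proves Theorem~\ref{thm:main}. We show by induction that a run at level $i$ does little harm even when it meets outliers, and that it makes progress when it meets none that are large for its level.

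\subsection{Parameters and useful inequalities}

We set
\[
K=\left\lceil\frac{p}{\nu(p-1)}\right\rceil,\qquad r=\left\lceil16\,(32N/\delta)^{1/K}\right\rceil,\qquad S=\left\lceil\log\big(32r(5r)^K\big)\right\rceil .
\]
The analysis also uses
\[
\delta_0=\frac{\delta}{4\cdot65^K},\qquad\mu_i=\frac18\Big(\frac{r}{16}\Big)^i,\qquad\zeta_i=4\zeta(5r)^i .
\]
These choices ensure that $\mu_K\ge4N/\delta$ and that $r\zeta\le r\zeta_i\le1/8$ for $i\le K$.

The batch size $n_0$ is chosen at the end. Our first requirement on it is
\begin{equation}\label{eq:cond1}
n_i\ge2S^2(132S\lambda_i)^2\qquad(1\le i\le K).
\end{equation}
The relaxation at level $i$ then makes between $n_i$ and $2n_i$ calls. The total number $T_i$ of calls made by $\APD_i$ therefore satisfies $n_i\le T_i\le(2i+1)n_i$.

For a run of $\APD_i(a)$ that returns $\gamma$, define
\[
X=f(\gamma(1))-f(a)+D(\gamma)/\Lambda_i .
\]
Its error terms will be measured by
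\[
A_i(\beta,v)=180S^4\big(\Lambda_i^{3/2}v/n_i+\Lambda_i\beta^2\big),
\]
which is non-decreasing in $i$ because $\Lambda_i\ge r\Lambda_{i-1}$. In the rest of this subsection the oracle is an arbitrary $(\beta,v)$-oracle.

\paragraph{Level $0$.} Write $\bar g=\nabla f(a)+\bar e$. For $0\le t\le1/2$, smoothness gives
\[
f(a-t\bar g)-f(a)\le-t\,\nabla f(a)\cdot\bar g+\frac{t^2}{2}|\bar g|^2\le\frac t2\Big(|\bar e|^2-|\nabla f(a)|^2-\frac12|\bar g|^2\Big).
\]
Both $\E\int_0^1f(\gamma)$ and $\E f(\gamma(1))$ equal the mean of $f(a-t\bar g)$ with $t$ uniform on $[0,1/2]$. Moreover, $D(\gamma)\le|\bar g|^2$ and $\E|\bar e|^2\le2\beta^2+2v/n_0$. Hence
\begin{equation}\label{eq:base}
\E X\le A_0(\beta,v)-|\nabla f(a)|^2/8 .
\end{equation}

\paragraph{Level $i\ge1$.} Let $X_1,\dots,X_r$ be the values of $X$ for the $r$ runs at level $i-1$. Since $\E\int_0^1f(\gamma_j)=\E f(a_j)$,
\[
\E\int_0^1f(\Gamma)-f(a)=\sum_{j=1}^r\omega_j\,\E[f(a_j)-f(a_{j-1})].
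\]
We also have $\int_0^1(1-u)|\Gamma'|^2\le r\sum_j\omega_jD(\gamma_j)$ and $\lambda_i=2r\Lambda_{i-1}$. Thus $\E J(\Gamma)\le\sum_j\omega_j\E X_j$. Applying Lemma~\ref{lem:relax} conditionally on these $r$ runs gives, for both $\theta\in\{1,\zeta\}$,
\begin{equation}\label{eq:rec}
(1-\zeta)\,\E X\le\zeta f(a)+\theta\kappa\sum_{j=1}^r\omega_j\,\E X_j+\frac14A_i(\beta,v).
\end{equation}

\begin{lemma}[Safety]\label{lem:safe}
For every $i\le K$, every $a$ and every $(\beta,v)$-oracle, $\APD_i(a)$ satisfies
\begin{equation}\label{eq:safe}
\E X\le4\zeta f(a)+A_i(\beta,v).
\end{equation}
Moreover, the endpoints of $j\le r$ successive runs of $\APD_i$ started from $a$ satisfy
\begin{equation}\label{eq:drift}
\E f(a_j)\le2\big(f(a)+rA_i(\beta,v)\big).
\end{equation}
\end{lemma}
\begin{proof}
At any level, \eqref{eq:safe} gives $\E f(a_j)\le(1+4\zeta)\E f(a_{j-1})+A_i$. This implies \eqref{eq:drift}, because $(1+4\zeta)^r\le2$.

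We prove \eqref{eq:safe} by induction, starting from \eqref{eq:base}. Both bounds at level $i-1$, together with $r\zeta\le1/8$, give $\E X_j\le8\zeta f(a)+2A_{i-1}$. Therefore $\sum_j\omega_j\E X_j\le f(a)+2rA_{i-1}$. Now \eqref{eq:rec} with $\theta=\zeta$ yields $(1-\zeta)\E X\le2\zeta f(a)+A_i/2$. The claim follows since $1-\zeta\ge1/2$.
\end{proof}

\subsection{Removing outliers in the analysis}

We attach a \textit{rank} $\rho$ to each call of the true oracle. Let $e$ be its error, and let $e'$ be an independent error at the same point. Set
\[
\rho=\Prob(|e'|>|e|\mid e)+u\,\Prob(|e'|=|e|\mid e),
\]
where $u$ is an independent uniform variable on $[0,1]$. Given the past, $\rho$ is uniform on $[0,1]$. Markov's inequality shows that $|e|\le\sigma\rho^{-1/p}$.

For $0\le q\le1/2$, let $\cO_q$ be the oracle whose answers are conditioned on $\rho>q$. Thus $\cO_0$ is the true oracle. The algorithm never sees the ranks.

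\begin{lemma}[Conditioning]\label{lem:cond}
Let $0\le q'\le q\le1/2$ with $q>0$. Consider a procedure that makes exactly $n$ calls to $\cO_{q'}$, and let $\Omega$ be the event that all $n$ ranks exceed $q$.
\begin{itemize}
\item[(i)] $\cO_q$ is a $(2\sigma q^{1-1/p},\,2\sigma^2q^{1-2/p})$-oracle.
\item[(ii)] $\Prob(\Omega)\ge1-nq$. Conditionally on $\Omega$, the run has the law of a run with $\cO_q$.
\item[(iii)] Let $q'>0$, and let $\Omega^*$ be the event that $\Omega$ occurs and an independent fair coin shows heads. Conditionally on the complement of $\Omega^*$, the run has the law of a run with an $(8\sigma q^{1-1/p},\,4\sigma^2(q')^{1-2/p})$-oracle.
\end{itemize}
\end{lemma}
\begin{proof}
For the true oracle, unbiasedness, H\"older's inequality and the bound $|e|\le\sigma\rho^{-1/p}$ give
\begin{equation}\label{eq:trunc}
\big|\E[e\one_{\rho>q}]\big|\le\E[|e|\one_{\rho\le q}]\le\sigma q^{1-1/p},\qquad\E[|e|^2\one_{\rho>q}]\le\sigma^2q^{1-2/p}.
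\end{equation}
Dividing by $1-q\ge1/2$ proves (i).

Under $\cO_{q'}$, each rank exceeds $q$ with conditional probability $\chi=(1-q)/(1-q')\ge1-q$, whatever the past. This proves (ii).

For (iii), the probability that $\Omega^*$ fails, given the history up to call $j$, is
\[
Z_j=1-\tfrac12\chi^{n-j}\,\one\{\text{the first $j$ ranks exceed }q\}\in[1/2,1].
\]
Conditioning on this failure multiplies the law of call $j$, given the past, by $Z_j/Z_{j-1}\le2$. It does not change the law of any internal draw given the past, because those draws leave $Z$ unchanged.

Relative to the true oracle, call $j$ therefore has a density that is at most $4$. This density vanishes on $\{\rho\le q'\}$ and is constant on each of $\{q'<\rho\le q\}$ and $\{\rho>q\}$. The bound on the mean follows from \eqref{eq:trunc}, applied to these two sets. The bound on the second moment follows from \eqref{eq:trunc} with $q'$ in place of $q$.
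\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $q_i=\delta_0/T_i$ for $i\le K$, and $q_{K+1}=q_K$. This sequence is non-increasing. Put $\beta_i=8\sigma q_i^{1-1/p}$ and $v_i=4\sigma^2q_{i+1}^{1-2/p}$. By Lemma~\ref{lem:cond}(i), both $\cO_{q_i}$ and $\cO_{q_{i+1}}$ are $(\beta_i,v_i)$-oracles. Our second requirement on $n_0$ is
\begin{equation}\label{eq:cond2}
A_i(\beta_i,v_i)\le\delta_0\mu_i\qquad(0\le i\le K).
\end{equation}

For any run, write $\pi=\Prob(|\nabla f(\hat x)|>1)$. We claim that for every $i\le K$ and every $a$, the run of $\APD_i(a)$ with the oracle $\cO_{q_i}$ satisfies
\begin{equation}\label{eq:progress}
\E X\le\mu_i\big(65^i\delta_0-\pi\big)+\zeta_if(a).
\end{equation}
For $i=0$ this follows from \eqref{eq:base} and \eqref{eq:cond2}. Assume it at a level $i<K$, and write $c=65^i$.

\paragraph{Admitting larger outliers.} Run $\APD_i(a)$ with $\cO_{q_{i+1}}$, and apply Lemma~\ref{lem:cond} with $q=q_i$ and $q'=q_{i+1}$. We have $\Prob(\Omega)\ge1-\delta_0$, so $\Prob(\Omega^*)\in[1/4,1/2]$.

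Given $\Omega^*$, inequality \eqref{eq:progress} applies, and the conditional probability of $|\nabla f(\hat x)|>1$ is at least $\pi-\delta_0$. Given the complement of $\Omega^*$, Lemma~\ref{lem:safe} and \eqref{eq:cond2} bound the mean of $X$ by $4\zeta f(a)+\delta_0\mu_i$. Averaging the two cases gives
\begin{equation}\label{eq:mixed}
\E X\le\mu_i\Big(\frac{c\delta_0}{2}+\delta_0-\frac{\pi-\delta_0}{4}\Big)+\zeta_if(a)=\frac{\mu_i}{4}\big((2c+5)\delta_0-\pi\big)+\zeta_if(a).
\end{equation}

\paragraph{Passing to the next level.} Now run $\APD_{i+1}(a)$ with $\cO_{q_{i+1}}$. Conditionally on its past, each of its $r$ runs at level $i$ satisfies \eqref{eq:mixed}. Let $\pi_j=\Prob(|\nabla f(\hat x_j)|>1)$. The choice of the candidate gives $\sum_j\omega_j\pi_j=\pi\sum_j\omega_j$, and we have $r/2\le\sum_j\omega_j\le r$. By \eqref{eq:drift}, \eqref{eq:cond2} and $r\zeta_i\le1/8$,
\begin{align*}
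\sum_{j=1}^r\omega_j\,\E X_j&\le\frac{r\mu_i}{4}(2c+5)\delta_0-\frac{r\mu_i}{8}\pi+2r\zeta_i\big(f(a)+r\delta_0\mu_i\big)\\
&\le\frac{r\mu_i}{2}(c+3)\delta_0-\frac{r\mu_i}{8}\pi+2r\zeta_if(a).
\end{align*}
We insert this into \eqref{eq:rec} at level $i+1$, this time with $\theta=1$. Since $\kappa/(1-\zeta)\in[1/2,2]$ and $r\mu_i=16\mu_{i+1}$, condition \eqref{eq:cond2} gives
\[
\E X\le\mu_{i+1}\big((16c+49)\delta_0-\pi\big)+(4r\zeta_i+2\zeta)f(a).
\]
As $16c+49\le65c$ and $4r\zeta_i+2\zeta\le\zeta_{i+1}$, this proves \eqref{eq:progress} at level $i+1$.

\paragraph{Bound on the failure probability.} Apply \eqref{eq:progress} with $i=K$ and $a=x_0$. We have $X\ge-f(x_0)\ge-N$ and $\zeta_K\le1$. With the oracle $\cO_{q_K}$ we therefore obtain
\[
\pi\le65^K\delta_0+2N/\mu_K\le3\delta/4 .
\]
By Lemma~\ref{lem:cond}(ii) with $q'=0$, returning to the true oracle adds at most $T_Kq_K=\delta_0\le\delta/4$. The failure probability is thus at most $\delta$.

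\paragraph{Finalizing the complexity bound.} It remains to choose $n_0$ so that \eqref{eq:cond1} and \eqref{eq:cond2} hold. We write $\lesssim$ and $\asymp$ for relations that hold up to a factor $C'\log^{C'}(eN)$, where $C'$ depends only on $(p,\nu,\delta)$. Since $K$ does not depend on $N$, we have $S\asymp1$, $r^K\asymp N$ and
\[
\Lambda_i=16(88S^2r)^i\asymp r^i,\qquad\mu_i\asymp r^i,\qquad1/q_i\asymp T_i\asymp n_0r^i\qquad(0\le i\le K).
\]
In particular, \eqref{eq:cond1} holds as soon as $n_0$ exceeds a threshold that is $\lesssim N$.

For \eqref{eq:cond2}, we use $0\le2/p-1\le1$ to get
\begin{align*}
\frac{A_i(\beta_i,v_i)}{\delta_0\mu_i}&\lesssim\sigma^2\left[\frac{r^{i/2}(n_0r^{i+1})^{2/p-1}}{n_0r^i}+(n_0r^i)^{2/p-2}\right]\\
&\lesssim\sigma^2\,r\,n_0^{-2(p-1)/p}\,r^{i(2/p-3/2)}\;\lesssim\;\sigma^2\,r\,n_0^{-2(p-1)/p}\,N^{\max\{0,\,2/p-3/2\}}.
\end{align*}
Let $n_0$ be the smallest positive integer for which both conditions hold. The estimates above show that
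\[
n_0\lesssim N+\sigma^{\frac{p}{p-1}}\;r^{\frac{p}{2(p-1)}}\;N^{\max\left\{0,\frac{4-3p}{4(p-1)}\right\}} .
\]
The total number of calls is $T_K\lesssim n_0N$. Our choice of $K$ gives $r^{p/(2(p-1))}\lesssim N^{\nu/2}$, and
\[
1+\frac{4-3p}{4(p-1)}=\frac{p}{4(p-1)}.
\]
The logarithmic factors are at most a constant times $N^{\nu/2}$. Restoring $\sigma/\varepsilon$ in place of $\sigma$ gives \eqref{eq:rate}. \qed

\end{document}
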